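\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\e}{\mathbf e}
\newcommand{\x}{\mathbf x}
\newcommand{\bpi}{\boldsymbol\pi}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Flat}{Flat}
\DeclareMathOperator{\Prob}{Prob}

\title{A short proof of the semialgebraic description\\ of the general Markov model on phylogenetic trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The general Markov model attaches to a phylogenetic tree a family of joint
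distributions for the $k$-state variables at its leaves. Allman, Rhodes, and
Taylor found explicit polynomial equalities and inequalities that characterize
the distributions arising from nonsingular stochastic parameters on a binary
tree. Their proof first produces complex parameters, using a generalization of
Cayley's hyperdeterminant and an induction that cuts and reroots the tree. Here
we give a short, self-contained proof that stays over the real numbers. The
spectral theorem supplies the hidden variable at each internal node, and a
comparison of the two ends of each edge supplies its transition matrix. The
argument also shows that the hyperdeterminantal condition can be omitted, and
that it is enough to test one arbitrary triple of leaves for each internal node.
\end{abstract}

\section{Introduction}

Probabilistic models of molecular evolution describe a site in a sequence by a
Markov process on a tree, observed only at the leaves. In the general Markov
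model, GM($k$), each node carries a $k$-state variable and each edge an
arbitrary transition matrix. A basic problem is to decide, from a joint
distribution at the leaves, whether some choice of these parameters produces it.

The polynomial equations satisfied by such distributions have been studied since
the work of Cavender and Felsenstein \cite{CF87} and Lake \cite{Lake87}. For
GM($k$) they include rank conditions for the edges of the tree \cite{AR08} and
commutation relations for triples of leaves \cite{Str83,AR03}. Equations do not
detect the signs of the parameters, however, so inequalities are needed too.
Complete systems for $k=2$ were found by Zwiernik and Smith \cite{ZS11} and by
Klaere and Liebscher \cite{KL12}.

Allman, Rhodes, and Taylor \cite[Theorem 5.7]{ART} solved the problem for every
$k$ and every binary tree, for nonsingular parameters. (Numbered references to
\cite{ART} are to the arXiv version of December 2012.) Their proof has three
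stages. On three leaves, complex parameters come from a theorem of Allman,
Jarvis, Rhodes, and Sumner \cite{AJRS}, which identifies the
$GL(k,\mathbb C)^3$-orbit of a diagonal tensor by means of semi-canonical forms
and a Hessian covariant. On larger trees, an induction cuts an edge, changes
basis at the cut, reroots the two pieces, and reassembles them. Finally, certain
quadratic forms test the signs of the parameters. These sign conditions were
revisited in \cite{GL17}. We know of no later proof of the full theorem along
different lines.

\smallskip

In this paper we replace the first two stages. One of the quadratic forms of
\cite{ART} is positive definite, and we use it at the start of the argument
instead of at the end. The commutation relations make a family of commuting
matrices self-adjoint for this form, so the spectral theorem gives real
parameters on three leaves. The rank conditions lift this decomposition from one
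triple of leaves to the three full branches at a node. Each edge flattening is
then factored in two ways, once from each end, and equating the two gives the
matrix on that edge. No complex parameters, orbit classification, rerooting, or
identifiability theorem are needed. The only results we quote are the spectral
theorem and Sylvester's criterion.

Several ideas here are borrowed. The conditions themselves, and the computations
that evaluate them on a parameterized tensor (Lemma \ref{lem:evaluate} and
Proposition \ref{prop:quartet}), come from \cite{ART}, which draws on
\cite{AR03,AR06,AJRS}; we include those computations in full. Diagonalizing
quotients of slices is the method of Chang \cite{Chang96}. Using a positive
definite second moment to reach an orthogonal decomposition is the ``whitening''
of \cite{AGHKT}, where the tensor is assumed to come from the model. For tensors
with a given inner product, orthogonal decomposability is characterized by
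associativity in \cite{BDHR} and by conditions on slices in \cite{Koi21}.
Reduction from a tree to its flattenings at nodes is known for the Zariski
closure of the model \cite{AR08,DK09}, and the recovery of a model distribution
from its marginals on triples appears in \cite{Chang96,PSX}. What we add is a way
of combining these ideas that proves existence of the parameters directly, and
from fewer hypotheses than in \cite{ART}.

\smallskip

Notation is fixed in \S\ref{sec:defs}. The conditions on three leaves are stated
and analyzed in \S\ref{sec:three}. In \S\ref{sec:n} we pass to arbitrary binary
trees and prove the main result, Theorem \ref{thm:main}.

\section{Definitions and Notations}\label{sec:defs}

\subsection{The general Markov model on trees}

Throughout, $k\ge2$, $[k]=\{1,\dots,k\}$, and $T$ is a tree with $n\ge 3$ leaves
whose internal nodes have degree $3$. All arrays are real and vectors are
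columns. We write $\ones$ for the all-ones vector and $\e_j$ for the standard
basis vectors. A matrix is \emph{normalized} if each of its rows sums to $1$, so
a Markov matrix is a nonnegative normalized matrix.

Root $T$ at an internal node $r$. Given $\bpi\in\R^k$ and a $k\times k$ matrix
$M_{uv}$ for each edge $(u,v)$ directed away from $r$, let
$\psi_T(\bpi,\{M_{uv}\})$ be the tensor, indexed by the states of the leaves,
obtained by summing
\begin{equation}\label{eq:model}
\bpi(x_r)\prod_{(u,v)}M_{uv}(x_u,x_v)
\end{equation}
over the states $x_v\in[k]$ of all internal nodes. The parameters are
\emph{stochastic} if $\bpi$ is a probability vector and every $M_{uv}$ is a
Markov matrix. In that case \eqref{eq:model} is the law of a family of random
variables $(X_v)$, one for each node.

Stochastic parameters are \emph{nonsingular} if every $M_{uv}$ is invertible and
every $X_v$ takes each state with positive probability. An invertible matrix has
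no zero column, so given the first requirement, the second holds as soon as
$\bpi$ is positive.

\subsection{Marginalizations, slices, and flattenings}

For a tensor $P$, we write $P_{ab}$, $P_{abc}$, and so on for its marginals on the
listed indices, in the listed order. Thus $P_{ba}=P_{ab}^T$. For a vector $\x$,
the contraction of index $i$ of $P$ with $\x$ is $P*_i\x$, and the
\emph{slices} in index $i$ are the $P*_i\e_j$. For a matrix $M$, the tensor
$P*_iM$ has entries $\sum_\ell P(\dots,\ell,\dots)M(\ell,x_i)$, with $\ell$ in
position $i$.

For a bipartition $A|B$ of the indices, $\Flat_{A|B}(P)$ is $P$ arranged as a
matrix, with rows indexed by $[k]^A$ and columns by $[k]^B$. For adjacent nodes
$u,v$ of $T$, let $L_{uv}$ be the set of leaves on the side of the edge $uv$
containing $v$, and put $\Flat_{uv}(P)=\Flat_{L_{vu}|L_{uv}}(P)$. If $v$ is
internal, with neighbors $w_1,w_2,w_3$, then $\Flat_v(P)$ is $P$ arranged as a
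$3$-dimensional tensor whose $i$th index runs over $[k]^{L_{vw_i}}$.

For matrices $F_i$ with $k$ rows, define
\begin{align*}
(F_1\odot F_2)\bigl(s,(x_1,x_2)\bigr)&=F_1(s,x_1)F_2(s,x_2),\\
\bigl(\Diag(\bpi)\cdot(F_1,F_2,F_3)\bigr)(x_1,x_2,x_3)
  &=\sum_{s=1}^k\bpi(s)F_1(s,x_1)F_2(s,x_2)F_3(s,x_3).
\end{align*}

\begin{definition}
A \emph{factorization} of a $3$-dimensional tensor is an expression of it as
$\Diag(\bpi)\cdot(F_1,F_2,F_3)$, where $\bpi\in\R^k$ is positive and each $F_i$
is a normalized matrix with $k$ rows and rank $k$. The $F_i$ may have negative
entries.
\end{definition}

\subsection{Two facts on symmetric matrices}

We use the following forms of two standard theorems \cite{HJ}. The
\emph{spectral theorem} says that commuting real symmetric matrices are
simultaneously diagonalized by an orthogonal matrix. \emph{Sylvester's criterion}
says that a real symmetric matrix is positive semidefinite exactly when all its
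principal minors are nonnegative, and positive definite exactly when its leading
principal minors are positive. In particular:
\begin{itemize}
\item[$(*)$] Let $N$ be invertible and $\Lambda$ diagonal. The principal minors of
$N^T\Lambda N$ are all nonnegative exactly when the diagonal of $\Lambda$ is
nonnegative. Its leading principal minors are all positive exactly when that
diagonal is positive.
\end{itemize}

\section{GM($k$) on $3$-leaf trees}\label{sec:three}

Let $Q$ be a $k\times k\times k$ tensor and $\x$ a vector of indeterminates. The
conditions of \cite[Theorem 3.6]{ART} are the following, with $\adj$ denoting the
classical adjoint.
\begin{itemize}
\item[(a)] For some $i\in\{1,2,3\}$ and all $j,\ell\in[k]$,
\[
(Q*_i\e_j)\adj(Q*_i\x)(Q*_i\e_\ell)=(Q*_i\e_\ell)\adj(Q*_i\x)(Q*_i\e_j).
\]
\item[(b)] For that $i$, the Hessian determinant of $\det(Q*_i\x)$ with respect to
$\x$ is not the zero polynomial.
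\item[(c)] The determinants of $Q_{12}$, $Q_{13}$, $Q_{23}$ are nonzero.
\item[(d)] The leading principal minors of
$\det(Q_{12})\,Q_{32}\adj(Q_{12})\,Q_{13}$ are positive.
\item[(e)] For all $j\in[k]$, the principal minors of the following matrices are
nonnegative:
\begin{align*}
B_{1j}&=\det(Q_{12})\,(Q*_1\e_j)^T\adj(Q_{12})\,Q_{13},\\
B_{2j}&=\det(Q_{12})\,Q_{32}\adj(Q_{12})\,(Q*_2\e_j),\\
B_{3j}&=\det(Q_{23})\,Q_{13}\adj(Q_{23})\,(Q*_3\e_j)^T.
\end{align*}
\end{itemize}
For $k=2$, the version in \cite[Theorem 3.7, case 1]{ART} replaces (a) and (b) by
$\Delta(Q)>0$. Here $\Delta(Q)$ is Cayley's hyperdeterminant, that is, the
discriminant of the binary quadratic form $\det(Q*_3\x)$.

We will need only a special case of (a):
\begin{itemize}
\item[(a$'$)] For some $i$, the identities in (a) hold at $\x=\ones$.
\end{itemize}
Note that $\det(A)\adj(A)$ is a positive multiple of $A^{-1}$ for invertible $A$.
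Note also that the matrices in (d) and (e) are not assumed to be symmetric.

\begin{proposition}\label{prop:spectral}
If $Q$ satisfies {\rm(a$'$)}, {\rm(c)}, and {\rm(d)}, then $Q$ has a
factorization.
\end{proposition}

\begin{proof}
Cyclic permutations of the three indices permute the matrices
\[
G_1=Q_{13}Q_{23}^{-1}Q_{21},\qquad
G_2=Q_{21}Q_{31}^{-1}Q_{32},\qquad
G_3=Q_{32}Q_{12}^{-1}Q_{13}.
\]
These are congruent to each other, since $G_2=C^TG_3C$ for
$C=Q_{13}^{-1}Q_{12}$, and cyclically. Transposing the slices preserves the
identities in (a$'$). So after a cyclic permutation we may assume that (a$'$)
holds for $i=3$ and that one of $G_1,G_2,G_3$ has positive leading principal
minors.

By (a$'$), the matrices $A_j=Q_{12}^{-1}(Q*_3\e_j)$ commute. Put
$K=Q_{12}^{-1}Q_{13}$. Row $j$ of $Q_{32}$ is $\ones^TQ_{12}A_j$, and column
$\ell$ of $K$ is $A_\ell\ones$. For $Y\in\{I,A_1,\dots,A_k\}$ we therefore have
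\[
(Q_{32}YK)(j,\ell)=\ones^TQ_{12}\,A_jYA_\ell\,\ones ,
\]
and commutativity shows that $Q_{32}YK$ is symmetric. Taking $Y=I$, we see that
$G_3=Q_{32}K$ is symmetric. By congruence and Sylvester's criterion, it is
positive definite.

Choose $Z$ with $Z^TG_3Z=I$, so that $(KZ)^{-1}=Z^TQ_{32}$. The commuting
matrices
\[
(KZ)^{-1}A_j(KZ)=Z^T(Q_{32}A_jK)Z
\]
are symmetric. By the spectral theorem there is a real invertible $V$ such that
every $\Lambda_j=V^{-1}A_jV$ is diagonal. Now
$Q*_3\e_j=(Q_{12}V)\Lambda_jV^{-1}$, which says that
\[
Q=\Diag(\ones)\cdot(W_1,W_2,W_3),\qquad
W_1=(Q_{12}V)^T,\quad W_2=V^{-1},\quad W_3(s,j)=\Lambda_j(s,s).
\]

We have $Q_{12}=W_1^T\diag(W_3\ones)W_2$, and similarly for the other pairs. By
(c), each $W_i$ is thus invertible with nonzero row sums. Divide the rows of $W_i$
by their sums to get $M_i$, and let $\bpi(s)$ be the product of the three sums for
row $s$. Then $Q=\Diag(\bpi)\cdot(M_1,M_2,M_3)$, and
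$Q_{ab}=M_a^T\diag(\bpi)M_b$ for $a\neq b$. Hence $G_3=M_3^T\diag(\bpi)M_3$, and
$\bpi$ is positive because $G_3$ is positive definite.
\end{proof}

Once a factorization is known, all of the conditions can be read off from it.

\begin{lemma}\label{lem:evaluate}
Let $\Diag(\bpi)\cdot(M_1,M_2,M_3)$ be a factorization of the $k\times k\times k$
tensor $Q$. Then {\rm(a)--(d)} hold, and $\Delta(Q)>0$ if $k=2$. For each $i$,
the matrix $M_i$ is nonnegative if and only if the principal minors of
$B_{i1},\dots,B_{ik}$ are nonnegative. It is positive if and only if their
leading principal minors are positive.
\end{lemma}

\begin{proof}
Let $D=\diag(\bpi)$. If $\{a,b,i\}=\{1,2,3\}$ and $a<b$, then
\[
Q*_i\x=M_a^TD\diag(M_i\x)M_b,\qquad Q_{ab}=M_a^TDM_b .
\]
This gives (c). Substituting, we find that the matrix in (d) and the matrices
$B_{1j},B_{2j},B_{3j}$ are positive multiples of
\[
M_3^TDM_3,\quad M_3^TD\diag(M_1\e_j)M_3,\quad
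M_3^TD\diag(M_2\e_j)M_3,\quad M_1^TD\diag(M_3\e_j)M_1,
\]
respectively. So $(*)$ gives (d) and the claims about signs.

For $i=3$, the left side of (a) equals
\[
\det(M_1M_2)\,M_1^T
\Bigl[D\diag(M_3\e_j)\,\adj\bigl(D\diag(M_3\x)\bigr)\,D\diag(M_3\e_\ell)\Bigr]M_2 .
\]
The bracketed factors are diagonal, so this is symmetric in $j$ and $\ell$.
Finally,
\[
\det(Q*_3\x)=\det(Q_{12})\prod_{s=1}^k(M_3\x)_s .
\]
The Hessian matrix of this polynomial at $\x=\ones$ is
$\det(Q_{12})M_3^T(\ones\ones^T-I)M_3$, which is invertible since $k\ge2$. This
proves (b). For $k=2$ the polynomial is a product of two independent real linear
forms, so its discriminant is positive.
\end{proof}

\emph{Remark.} These two results already prove the description of the $3$-leaf
model. They also show that (b) follows from (a$'$), (c), and (d), which explains
why the orbit theorem of \cite{AJRS} can be avoided.

\section{GM($k$) on $n$-leaf trees}\label{sec:n}

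Let $P$ be a $k\times\dots\times k$ tensor indexed by the leaves of $T$. If $v$ is
an internal node with neighbors $w_1,w_2,w_3$, a \emph{triple at $v$} consists of
leaves $a_i\in L_{vw_i}$, $i=1,2,3$. Any three leaves form a triple at exactly one
node. We first show that a single triple controls the whole flattening at $v$.

\begin{lemma}\label{lem:lift}
Suppose $\Flat_{vw_i}(P)$ has rank at most $k$ for $i=1,2,3$. If $P_{a_1a_2a_3}$
has a factorization for some triple at $v$, then $\Flat_v(P)$ has a factorization.
\end{lemma}

\begin{proof}
Let $U_i$ be the row space of $\Flat_{vw_i}(P)$, so $\dim U_i\le k$. Projecting
onto $U_i$ in the $i$th index fixes $\Flat_v(P)$, and hence
$\Flat_v(P)\in U_1\otimes U_2\otimes U_3$. Let $\sigma_i\colon U_i\to\R^k$ be the
map that sums out all leaves except $a_i$. Then
$\sigma_1\otimes\sigma_2\otimes\sigma_3$ sends $\Flat_v(P)$ to
\[
P_{a_1a_2a_3}=\Diag(\bpi)\cdot(M_1,M_2,M_3).
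\]
The $2$-dimensional marginals of this tensor are invertible, so each $\sigma_i$ is
onto, and therefore an isomorphism.

Let $F_i$ be the matrix whose rows are the preimages under $\sigma_i$ of the rows
of $M_i$. It has rank $k$, and it is normalized because $\sigma_i$ preserves the
sum of the entries. The tensors $\Flat_v(P)$ and $\Diag(\bpi)\cdot(F_1,F_2,F_3)$
have the same image under the isomorphism
$\sigma_1\otimes\sigma_2\otimes\sigma_3$, so they are equal.
\end{proof}

Next, suppose that at every internal node $v$ we are given a factorization
\begin{equation}\label{eq:node}
\Flat_v(P)=\Diag(\bpi_v)\cdot(F_{vw_1},F_{vw_2},F_{vw_3}).
\end{equation}
No compatibility between different nodes is assumed. For adjacent nodes $u,v$,
put $H_{uv}=I$ if $v$ is a leaf. If $v$ is internal, with neighbors $u,w,w'$, put
$H_{uv}=F_{vw}\odot F_{vw'}$. For a leaf $a\in L_{uv}$, let $F_{uv}^a$ be the
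$k\times k$ matrix obtained from $F_{uv}$ by summing out all leaves except $a$.
Since the factors in \eqref{eq:node} are normalized, every triple at $v$ satisfies
\begin{equation}\label{eq:triple}
P_{a_1a_2a_3}=\Diag(\bpi_v)\cdot(F_{vw_1}^{a_1},F_{vw_2}^{a_2},F_{vw_3}^{a_3}).
\end{equation}

\begin{proposition}\label{prop:glue}
Given factorizations \eqref{eq:node}, for each internal node $u$ and each neighbor
$v$ there is a unique $k\times k$ matrix $M_{uv}$ with
\begin{equation}\label{eq:prune}
F_{uv}=M_{uv}H_{uv}.
\end{equation}
These matrices are invertible and normalized, and $P=\psi_T(\bpi_r,\{M_{uv}\})$
for any internal root $r$. Moreover, each $F_{uv}^a$ is invertible, so
\eqref{eq:triple} is a factorization.
\end{proposition}

\begin{proof}
Each $H_{uv}$ is normalized and has rank $k$. Indeed, if $v$ is internal, summing
out the leaves in $L_{vw'}$ turns $H_{uv}$ into $F_{vw}$. This gives uniqueness of
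$M_{uv}$. If $v$ is a leaf, take $M_{uv}=F_{uv}$. Otherwise, the factorizations at
$u$ and at $v$ give
\begin{equation}\label{eq:edge}
H_{vu}^T\diag(\bpi_u)F_{uv}=\Flat_{uv}(P)=F_{vu}^T\diag(\bpi_v)H_{uv}.
\end{equation}
Multiplying by a left inverse of $H_{vu}^T\diag(\bpi_u)$ yields \eqref{eq:prune}.
The matrix $M_{uv}$ is invertible because $F_{uv}$ has rank $k$, and
$M_{uv}\ones=M_{uv}H_{uv}\ones=F_{uv}\ones=\ones$.

For internal $v$, equation \eqref{eq:prune} is the pruning recursion of
Felsenstein \cite{Fel81}:
\[
F_{uv}\bigl(s,(y,y')\bigr)=\sum_t M_{uv}(s,t)F_{vw}(t,y)F_{vw'}(t,y').
\]
Substituting it repeatedly into \eqref{eq:node} at $r$, until the leaves are
reached, expresses $P$ as the sum of the products \eqref{eq:model}. It also gives
$F_{uv}^a=M_{uv}F_{vw}^a$ for $a\in L_{vw}$. Hence $F_{uv}^a$ is the product of
the invertible matrices along the path from $u$ to $a$.
\end{proof}

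It remains to test the signs on the internal edges. A \emph{quartet at} an
internal edge $uv$ consists of four leaves, which we label $1,2,3,4$, such that
$1,2,3$ is a triple at $u$ and $2,3,4$ is a triple at $v$. Equivalently, the
leaves induce the tree $12|34$ with internal edge $uv$. To such a quartet,
\cite[Proposition 5.6]{ART} attaches the $k^2\times k^2$ matrix
\begin{equation}\label{eq:S}
S=\det(P_{23})\det(P_{13})\,
\Flat_{13|24}\Bigl(\bigl(P_{1234}*_2(\adj(P_{32})P_{31})\bigr)
*_3(\adj(P_{13})P_{14})\Bigr).
\end{equation}

\begin{proposition}\label{prop:quartet}
In the setting of Proposition \ref{prop:glue}, let $S$ come from any quartet at
the internal edge $uv$. Then $M_{uv}$ is nonnegative if and only if the principal
minors of $S$ are nonnegative. It is positive if and only if the leading principal
minors of $S$ are positive.
\end{proposition}

\begin{proof}
Let $J=\diag(\bpi_u)M_{uv}$, an invertible matrix whose entries have the same
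signs as those of $M_{uv}$. By \eqref{eq:prune} and \eqref{eq:edge},
$\Flat_{uv}(P)=H_{vu}^TJH_{uv}$. Summing out the leaves not in the quartet gives
\[
P_{1234}(x_1,x_2,x_3,x_4)=\sum_{s,t}J(s,t)N_1(s,x_1)N_2(s,x_2)N_3(t,x_3)N_4(t,x_4),
\]
where each $N_a$ is one of the invertible normalized matrices $F^a_{uw}$ or
$F^a_{vw}$. Thus $P_{ab}=N_a^TJN_b$ for $a\in\{1,2\}$ and $b\in\{3,4\}$, so
\[
P_{32}^{-1}P_{31}=N_2^{-1}N_1,\qquad P_{13}^{-1}P_{14}=N_3^{-1}N_4 .
\]
Up to scalars, the two operations in \eqref{eq:S} therefore replace $N_2$ by $N_1$
and $N_3$ by $N_4$. It follows that
\[
S=\bigl(\det(P_{23})\det(P_{13})\bigr)^2\,(N_1\otimes N_4)^T\Lambda\,(N_1\otimes N_4),
\]
where $\otimes$ is the Kronecker product and $\Lambda$ is the diagonal matrix with
the $k^2$ entries $J(s,t)$ on its diagonal. Now apply $(*)$.
\end{proof}

We can now prove the main result. The equivalence of statements 1 and 2 below is
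the theorem of Allman, Rhodes, and Taylor \cite[Theorem 5.7]{ART}. Statement 3
records the part of their conditions that the proof uses.

\begin{theorem}\label{thm:main}
Let $P$ be a joint probability distribution of $k$-state variables at the leaves
of a binary tree $T$. The following are equivalent.
\begin{enumerate}
\item $P$ arises from nonsingular stochastic parameters for GM($k$) on $T$.
\item The following three conditions hold.
\begin{itemize}
\item[{\rm(i)}] Every marginal of $P$ on three leaves satisfies {\rm(a)--(e)}.
If $k=2$, one may replace {\rm(a)} and {\rm(b)} by $\Delta>0$.
\item[{\rm(ii)}] For every internal edge $uv$, all $(k+1)\times(k+1)$ minors of
$\Flat_{uv}(P)$ vanish.
\item[{\rm(iii)}] At every internal edge there is a quartet for which all principal
minors of the matrix $S$ in \eqref{eq:S} are nonnegative.
\end{itemize}
\item Conditions {\rm(ii)} and {\rm(iii)} hold, together with:
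\begin{itemize}
\item[{\rm(i$'$)}] At every internal node $v$ there is a triple $(a_1,a_2,a_3)$
whose marginal satisfies {\rm(a$'$)}, {\rm(c)}, {\rm(d)}, and the inequalities of
{\rm(e)} for those $B_{ij}$ with $a_i$ adjacent to $v$.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{proof}
$1\Rightarrow2$. Let $\bpi_v$ be the law of $X_v$, which is positive. For adjacent
$u,v$, in either order, let $M_{uv}(s,t)=\Prob(X_v=t\mid X_u=s)$. One of $M_{uv}$
and $M_{vu}$ is a parameter, and $\diag(\bpi_u)M_{uv}=M_{vu}^T\diag(\bpi_v)$, so
both are invertible Markov matrices.

Let row $s$ of $F_{uv}$ be the law of the leaves in $L_{uv}$ given $X_u=s$. By
\eqref{eq:model}, the three branches at an internal node are independent given the
state of that node. This gives the identities \eqref{eq:node} and
\eqref{eq:prune}. Hence each $F_{uv}^a$ is a product of invertible Markov
matrices, and $F_{uv}$ has rank $k$. So \eqref{eq:node} consists of
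factorizations, and the $M_{uv}$ are the matrices of Proposition \ref{prop:glue}.
Now (i) follows from \eqref{eq:triple} and Lemma \ref{lem:evaluate}, (ii) from
\eqref{eq:edge}, and (iii) from Proposition \ref{prop:quartet}.

\smallskip
$2\Rightarrow3$. This is immediate, except that (a$'$) must be checked in the
variant for $k=2$. There the two matrices $Q_{12}^{-1}(Q*_3\e_j)$ sum to $I$, so
they commute.

\smallskip
$3\Rightarrow1$. Every edge flattening has rank at most $k$, by (ii) for internal
edges and by its size for the others. Proposition \ref{prop:spectral} and Lemma
\ref{lem:lift} give a factorization \eqref{eq:node} at each internal node. By
Proposition \ref{prop:glue}, $P=\psi_T(\bpi_r,\{M_{uv}\})$ with $\bpi_r$ positive
and all $M_{uv}$ invertible and normalized. The entries of $\bpi_r$ sum to $1$
because those of $P$ do.

The matrices on internal edges are nonnegative by (iii) and Proposition
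\ref{prop:quartet}. If a leaf $a$ is adjacent to $v$, then $a$ belongs to every
triple at $v$, and its factor in \eqref{eq:triple} is $F_{va}=M_{va}$. This matrix
is nonnegative by (i$'$) and Lemma \ref{lem:evaluate}. The parameters are
therefore stochastic and nonsingular.
\end{proof}

The description for positive parameters \cite[Theorem 5.8]{ART} follows in the
same way.

\begin{corollary}
Theorem \ref{thm:main} remains true if the parameters in statement 1 are required
to be positive, and the conditions on the $B_{ij}$ and on $S$ are replaced by
positivity of their leading principal minors.
\end{corollary}

\begin{proof}
If the parameters are positive, so are the transition matrices in both directions
along each edge, and so are their products. Repeat the proof above, using the
statements on positivity in Lemma \ref{lem:evaluate} and Proposition
\ref{prop:quartet}.
\end{proof}

\emph{Remark.} It is observed in \cite{ART} that not all $\binom n3$ triples are
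needed, but no sufficient subfamily is specified for a general tree. Theorem
\ref{thm:main} shows that $n-2$ triples suffice, one at each internal node, and
that they may be chosen arbitrarily and independently of each other.

\end{document}
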